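# Online Stacking with Tall Stacks and a Forecast: The Chromatic Number of Random Overlap Graphs with a Continuous Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Items wait in LIFO stacks of capacity $h$ and must leave without being moved. Olsen and Gross showed that for $n$ i.i.d. storage intervals with a bounded density and $h=o(\sqrt n)$, the number of stacks needed is asymptotically the peak load divided by $h$, even online. We ask what replaces this answer when the stacks are so tall that only the LIFO rule matters. The optimum is then the chromatic number $\chi$ of a random overlap graph.

For every continuous density, we prove that $\chi/\sqrt n$ converges in probability, and we express the limit as a supremum over superadditive functions of an interval. We also present a polynomial time online algorithm that attains the limit when it is given a forecast, namely one independent instance of the same size and distribution. For the uniform density, $\chi\sim\sqrt{2n}$. This matches the clique number and is half of what the algorithm of Olsen and Gross uses. For steady arrivals with exponential dwell times, the limiting ratio between the chromatic number and the clique number tends to $2$ as the time horizon grows.

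## 1 Introduction

We study a storage area in which item $i$ arrives at time $x_i$, is placed on top of a stack, and leaves at time $y_i$. It may not be moved in between, so it may only rest on items that leave later. A stack holds at most $h$ items, and the cost is the largest number of stacks in use at one time. An online algorithm learns $y_i$ at time $x_i$ and must place the item at once. Container yards and dead-end railway sidings are the usual examples.

Let $\chi_h$ be the optimal cost, and let $\omega'$ be the largest number of items present at one time. Algorithm B of Olsen and Gross [17] uses at most $\omega'/h+c$ stacks, where $c$ is the least number of chains of nested intervals covering the instance. For i.i.d. intervals with a bounded density, they show that $\omega'=\Omega(n)$ and $c=O(\sqrt n)$ with high probability. Algorithm B is therefore asymptotically optimal for $h=o(\sqrt n)$.

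In that range, the LIFO rule is only visible in the error term $c$. Its real cost is $\chi=\chi_\infty$, the number of stacks needed without a height limit. We ask how large $\chi$ is, and whether an online algorithm can replace $c$ by $\chi$.

### 1.1 Contribution

We identify the interval $[x,y]$ with the point $(x,y)$ of the triangle $\Delta=\{0\le x\le y\le1\}$.

**Definition 1 (The Continuous Model).** Let $f$ be a continuous probability density on $\Delta$, with maximum $F$. The instance $\mathcal I$ consists of $n$ intervals drawn independently from $f$. A *forecast* $\widehat{\mathcal I}$ is an independent copy of $\mathcal I$ that is shown to the algorithm before time $0$.

The forecast could be the record of an earlier period. The algorithm is not told $f$. If $f$ and $n$ are known, a forecast can be simulated.

**Definition 2.** A *price function* is a Lipschitz function $V:\Delta\to[0,1]$ such that
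$$V(x,z)+V(z,y)\le V(x,y)\qquad\text{whenever } x\le z\le y .$$
With subscripts denoting partial derivatives, put
$$\Psi(V)=2\iint_\Delta\sqrt{f\,|V_x|\,V_y}\;dx\,dy,\qquad \Phi(f)=\sup_V\Psi(V).$$

One may read $V(x,y)$ as the rent for the top of one stack during $[x,y]$. The inequality says that subletting yields no profit. It implies that $V(x,x)=0$ and that $V$ is monotone under inclusion, so $V_x\le0\le V_y$ almost everywhere.

An event holds *whp* if its probability tends to $1$ as $n\to\infty$ with $f$ fixed. Our algorithm is called Algorithm C, and $\chi'_h$ is the number of stacks it uses. The main theorem is as follows.

**Theorem 1.** *In the continuous model,*
$$\frac{\chi}{\sqrt n}\xrightarrow{p}\Phi(f).$$
*Given a forecast, Algorithm C solves the stacking problem online in polynomial time. For every $\epsilon>0$, whp*
$$\chi'_h\le\frac{\omega'}{h}+(1+\epsilon)\chi\qquad\text{for all } h\in\{1,2,\dots,\infty\}. \tag{1}$$

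Both $\omega'/h$ and $\chi$ are lower bounds on $\chi_h$. The same algorithm thus serves for short and for tall stacks.

**Corollary 1.** *In the setting of Theorem 1, $\chi'_h/\chi_h\xrightarrow{p}1$ if $h=o(\sqrt n)$, and also if $h\ge3\sqrt{Fn}$, including $h=\infty$. For arbitrary $h$ and every $\epsilon>0$, the ratio is at most $2+\epsilon$ whp.*

We evaluate $\Phi$ in two cases. The first is the *uniform model* $f=2$. The second is the *stationary model*
$$f_T(x,y)=c_T\,g\big(T(y-x)\big),$$
where $c_T$ is a normalizing constant. It describes steady arrivals over a horizon of $T$ time units with dwell time density $g$, restricted to the items that leave within the horizon. Let $\omega$ be the largest number of intervals that pairwise overlap, meaning that they intersect without being nested.

**Theorem 2.**

(a) *In the uniform model, $\chi/\sqrt{2n}\xrightarrow{p}1$.*

(b) *Let $g$ be a continuous density on $[0,\infty)$ with $\int\sqrt g<\infty$ that is nondecreasing up to some $\ell_0\ge0$ and nonincreasing afterwards. Then*
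$$\lim_{T\to\infty}\sqrt T\,\Phi(f_T)=K(g):=2\ell_0\sqrt{g(\ell_0)}+2\int_{\ell_0}^\infty\sqrt{g(\ell)}\,d\ell .$$

(c) *Let $g(\ell)=e^{-\ell}$, so that $K(g)=4$. For every $\epsilon>0$ and every sufficiently large fixed $T$, we have $|\chi/\omega-2|\le\epsilon$ whp in the stationary model.*

Part (b) is a square root rule for sizing a yard. With $n\to\infty$ first and $T\to\infty$ second, an arrival rate of $\lambda=n/T$ requires about $K(g)\sqrt\lambda$ tall stacks. Part (c) shows that cliques do not determine the answer, even for a standard traffic model.

Algorithm B, which has no forecast, does not reach these values.

**Theorem 3.** *Let $h=\infty$. The competitive ratio of Algorithm B converges to $2$ in probability in the uniform model. In the stationary model with $g(\ell)=e^{-\ell}$ and fixed $T$, it is at least $T/2-\epsilon$ whp for every $\epsilon>0$.*

Our assumptions are stronger than those of [17] in two ways. The density is continuous rather than just bounded, and the online algorithm receives a forecast. We prove no convergence rate.

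### 1.2 Related Work

The closest work is [17], whose bound on $c$ gives $\chi=O(\sqrt n)$ whp. We borrow from it the use of Patience Sorting and the cutting of tall piles into stacks of height $h$. Olsen has since studied oblivious stacking [15] and stacking with few load and unload points [16].

Computing $\chi$ is NP-hard [3], and no online algorithm has a constant competitive ratio for unbounded stacks in the worst case [10]. Tanaka and Matsui [18] give an integer program for $\chi$ whose relaxation computes the fractional chromatic number. The largest possible $\chi$ for a given $\omega$ is $\Theta(\omega\log\omega)$, by results of Kostochka [13] and Davies [9]. Our Lemma 6 is a counting argument in the spirit of their lower bounds.

The uniform model produces the intersection graph of a uniformly random chord diagram; see Acan [1]. Its clique number is asymptotic to $\sqrt{2n}$ by work of Baik and Rains [5] and Chen et al. [8]. If all intervals share a point, then $\chi=\omega$ is the length of a longest increasing subsequence. Deuschel and Zeitouni [11] expressed the limit of that length for nonuniform densities as a supremum over increasing curves. Our functional $\Psi(V)$ integrates theirs over the level curves of $V$. We know of no earlier limit theorem for $\chi$ without a common point, even in the uniform model.

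Three other ingredients have precedents. Price functions resemble the dual feasible functions of bin packing [12]. Our reservations act like the sources and sinks of Hammersley's process [7], although ours are coupled in triples and may lie inside the domain. Planning from a sample is a familiar device in stochastic online packing; see, for example, [4].

### 1.3 Outline of the Paper

Section 2 collects terminology and two facts on increasing subsequences. Section 3 describes Algorithm C and the linear program that guides it. Section 4 proves Theorem 1 by turning dual solutions into price functions, and price functions into lower bounds. Section 5 proves Theorems 2 and 3.

## 2 Preliminaries

### 2.1 Connections to Graph Coloring

The *overlap graph* has a vertex for each interval and an edge for each overlapping pair. A set of items can use one unbounded stack exactly when no two of them overlap. Hence $\chi$ and $\omega$ are the chromatic number and the clique number of this graph. We assume that all endpoints are distinct and irrational, which holds almost surely.

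A *chain* is a set of pairwise nested intervals. An *antichain* is a set in which no interval contains another. Viewed as points, an antichain is a sequence that increases in both coordinates. Its members may be disjoint, so it need not be a clique.

For a set $S$ in the plane, $w(S)$ is the largest size of an antichain in $\mathcal I\cap S$. The same quantity for the forecast is $\widehat w(S)$.

We will use the bounds
$$0<2\iint_\Delta\sqrt f\;\le\;\Phi(f)\;\le\;\sqrt F. \tag{2}$$
The lower bound comes from $V=y-x$. For the upper bound, use $2\sqrt{|V_x|V_y}\le V_y-V_x$ and
$$\iint_\Delta(V_y-V_x)=\int_0^1\big(V(t,1)+V(0,t)\big)\,dt\le1 .$$

### 2.2 Increasing Subsequences

The length $L_n$ of a longest increasing subsequence of a uniform random permutation satisfies $L_n/\sqrt n\xrightarrow{p}2$ [14, 19]. We need two standard facts of this kind for our model.

Extend $f$ to the plane by its value at the nearest point of $\Delta$. The extension is uniformly continuous and has maximum $F$. Rectangles are closed, axis-parallel and possibly degenerate, and $|R|$ denotes area.

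**Lemma 1.** *Fix $\epsilon>0$. Whp, every rectangle $R\subseteq[0,1]^2$ satisfies*
$$w(R)\le\Big(2\sqrt{|R|\max\nolimits_Rf}+\epsilon\Big)\sqrt n,$$
*every rectangle $R\subseteq\Delta$ satisfies*
$$w(R)\ge\Big(2\sqrt{|R|\min\nolimits_Rf}-\epsilon\Big)\sqrt n,$$
*and every chain has at most $(2\sqrt F+\epsilon)\sqrt n$ members.*

*Proof.* First fix $R$. We may assume it has positive probability. Its items can be generated by rejection sampling from a stream of uniform points in $R$, and the length of this stream divided by $n$ tends to $|R|\max_Rf$ in probability. The limit for $L_n$ gives the upper bound. The same argument for decreasing sequences in the unit square bounds the chains.

For the lower bound, keep each item $I\in R$ with probability $\min_Rf/f(I)$. The kept items are uniform in $R$, and their number is binomial with mean $n|R|\min_Rf$.

Now apply these bounds to the finitely many rectangles with corners on a grid of mesh $1/M$. For an arbitrary $R$, the grid squares inside $R$ form a possibly empty rectangle $R'$. Four grid strips of width $1/M$ cover $R\setminus R'$. Thus $|R|-|R'|\le4/M$, and whp $0\le w(R)-w(R')\le9\sqrt{Fn/M}$ for all $R$. Take $M$ large. ∎

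**Lemma 2.** *For each $n$, let $\mathcal S_n$ be a deterministic family of at most $n^{1/5}$ Borel sets. Whp, $w(S)\le\widehat w(S)+n^{2/5}$ for all $S\in\mathcal S_n$.*

*Proof.* We have
$$P\big(w(\Delta)\ge j\big)\le\binom nj\frac{F^j}{j!}\le\Big(\frac{e^2Fn}{j^2}\Big)^j,$$
so $E\,w(\Delta)=O(\sqrt n)$.

Let $Z=w(S)$, and let $Z_i$ be its value with item $i$ deleted. Each difference $Z-Z_i$ is $0$ or $1$, and at most $Z$ of them equal $1$. The Efron–Stein inequality [6, Theorem 3.1] gives
$$\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2\le EZ=O(\sqrt n),$$
uniformly in $S$. Since $\widehat w(S)$ is an independent copy of $Z$, Chebyshev's inequality bounds the failure probability for one set by $O(n^{-3/10})$. A union bound finishes the proof. ∎

## 3 The Algorithm

Algorithm C works with *piles* of unbounded height. Each pile has a *deadline*, the latest departure time that it currently accepts. As in Patience Sorting [2], an item goes to the pile with the tightest deadline that accepts it.

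The new feature is a *reservation* $(a,z,b)$ with $a<z<b$. At time $a$, we pick a pile with deadline at least $b$ and lower its deadline to $z$. Everything put on it after time $a$ is gone by time $z$, and we then reset its deadline to $b$. A reservation thus trades one free period $[a,b]$ for the two periods $[a,z]$ and $[z,b]$.

Fix a positive integer $m$. The *grid points* are $0,1/m,\dots,1$. A *grid interval* has two distinct grid points as its ends. A *plan* consists of a number $k$ of piles and an integer $r_\tau\ge0$ for each triple $\tau=(a,z,b)$ of grid points with $a<z<b$. Figure 1 shows how a plan is executed.

```
Start with k empty piles, each with deadline 1.

Take(y):
    Return a pile with the smallest deadline that is at least y.
    If there is none, create an extra pile with deadline 1 and return it.

When an item [x,y] arrives:
    Put it on the pile Take(y), and set the deadline of that pile to y.

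At each grid point t:
    1. End every running reservation (a,t,b),
       and set the deadline of its pile to b.
    2. Go through the triples τ = (t,z,b) in nonincreasing order of b.
       Repeat r_τ times: start a reservation τ on the pile Take(b),
       and set the deadline of that pile to z.
```
*Figure 1: The online phase of Algorithm C.*

For finite $h$, positions $1,\dots,h$ of a pile are stored in one stack, positions $h+1,\dots,2h$ in another, and so on. Emptied stacks are reused.

**Lemma 3.** *No two items assigned to the same pile overlap. If no extra pile is created, then $\chi'_h\le\omega'/h+k$.*

*Proof.* Suppose a pile has deadline $d$ and running reservations $(a_1,z_1,b_1),(a_2,z_2,b_2),\dots$, listed newest first. We claim that
$$d\le z_1<b_1\le z_2<b_2\le\cdots. \tag{3}$$
Placing an item lowers $d$. A new reservation $(a,z,b)$ has $b\le d$ and sets the deadline to $z$. By (3), the first reservation to end is the newest one, and it leaves the deadline $b_1\le z_2$. So every event preserves (3).

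When $[x,y]$ is put on the pile, the deadline becomes $y$. By (3), none of the reservations running at that moment ends before time $y$. A later reservation only restores a deadline that is at most the one it found. By induction over events, the deadline stays at most $y$ until time $y$. Every item added during $(x,y)$ is therefore nested in $[x,y]$.

Finally, $k$ piles of heights $q_1,\dots,q_k$ occupy at most $\sum_i(q_i/h+1)\le\omega'/h+k$ stacks. ∎

We next give a condition under which $k$ piles suffice. A *cut* is a nonempty family $U$ of grid intervals that is closed under passing to larger grid intervals. Its *corridor* $C_U$ is the set of $I\in\Delta$ such that

- every grid interval containing $I$ belongs to $U$, and
- no grid interval contained in $I$ belongs to $U$.

A cut is determined by the nondecreasing map $a\mapsto\min\{b:[a,b]\in U\}$, with the value $\infty$ allowed. Hence there are at most $\binom{2m}{m}\le4^m$ cuts. For $\tau=(a,z,b)$, put
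$$\sigma_\tau(U)=\mathbf 1_U([a,z])+\mathbf 1_U([z,b])-\mathbf 1_U([a,b])\in\{-1,0,1\}.$$

**Lemma 4.** *No extra pile is created if*
$$k+\sum_\tau r_\tau\sigma_\tau(U)\ge w(C_U)\qquad\text{for every cut }U. \tag{4}$$

*Proof.* A call of Take$(y)$ at time $x$ is a *demand* $[x,y]$. Giving a pile the deadline $y$ at time $x$ is a *supply* $[x,y]$. Apart from extra piles, the events are as follows.

- The initial piles give $k$ supplies $[0,1]$.
- An item $I$ gives a demand $I$, followed by a supply $I$.
- A reservation $(a,z,b)$ gives a demand $[a,b]$, followed by supplies $[a,z]$ and $[z,b]$.

These events and their order do not depend on which piles are chosen.

A supply *suits* a demand if it occurs earlier and its right end is at least that of the demand. A supply that contains a demand suits it, unless both come from the same item. To check this, we only need to consider events at the same grid point. There the initial supplies and those of step 1 come first. A supply $[a,z]$ from $(a,z,b)$ precedes every demand $[a,b']$ with $b'\le z$, because $b'<b$.

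*There is a matching of all demands to suitable supplies.* Let $\mathcal D$ be a nonempty set of demands. Let $\mathcal U$ be the set of intervals in $\Delta$ that contain a member of $\mathcal D$. The grid intervals in $\mathcal U$ form a cut $U$. Let $A$ be the set of items that are minimal members of $\mathcal U$. Then $A$ is an antichain in $C_U$.

The number of supplies in $\mathcal U$ minus the number of demands in $\mathcal U$ is the left side of (4), so it is at least $|A|$. Every supply in $\mathcal U$, except those coming from $A$, suits a member of $\mathcal D$. Thus at least $|\mathcal D|$ supplies suit members of $\mathcal D$, and Hall's theorem gives the matching.

*The algorithm finds such a matching.* The current deadlines are the right ends of the unused supplies, except for supplies overwritten in step 1. By (3), an overwritten supply has expired and suits no later demand. So Take serves each demand by an unused suitable supply with the smallest right end.

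Suppose these choices agree with the matching before a demand $q$, and that the matching assigns $s$ to $q$. Then $s$ is still unused, so Take finds a supply $s'$ whose right end is at most that of $s$. Reassign $s'$ to $q$. If a later demand was matched to $s'$, give it $s$, which suits it. The matching now agrees with the algorithm on $q$ as well. By induction, Take never fails. ∎

Let $k_m(\mathcal I)$ be the value of the linear program that minimizes $k$ subject to (4), with real variables $k$ and $r_\tau\ge0$. It is feasible with $r=0$, and the cut $\{[0,1]\}$ forces $k\ge0$. By duality,
$$k_m(\mathcal I)=\max_p\sum_Up_U\,w(C_U), \tag{5}$$
where $p$ ranges over the probability distributions on cuts such that $\sum_Up_U\sigma_\tau(U)\le0$ for every $\tau$.

Refining the grid can only help:
$$k_{m'}(\mathcal I)\le k_m(\mathcal I)\qquad\text{if } m \text{ divides } m'. \tag{6}$$
Indeed, a cut $U'$ of the fine grid restricts to a cut $U$ of the coarse grid. We have $C_{U'}\subseteq C_U$, and $\sigma_\tau(U')=\sigma_\tau(U)$ for coarse triples $\tau$.

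**The planning phase.** Let $m$ be the largest power of two that is at most $\max(1,\frac1{10}\log_2n)$. Algorithm C computes an optimal solution $(\hat k,\hat r)$ of the linear program for the forecast. It then executes the plan
$$r_\tau=\lfloor\hat r_\tau\rfloor,\qquad k=\big\lceil\hat k+m^3+n^{2/5}\big\rceil .$$
There are at most $m^3$ triples, so
$$k+\sum_\tau r_\tau\sigma_\tau(U)\ge\widehat w(C_U)+n^{2/5}\qquad\text{for every cut }U. \tag{7}$$

The running time is polynomial. For large $n$ there are at most $n^{1/5}$ cuts, and each $\widehat w(C_U)$ is computed by Patience Sorting. By (7) and Lemma 4, the $k$ piles can carry all reservations when there are no items. By (3), the reservations of one pile have distinct middle points. There are therefore at most $km$ reservations, and $k=O(n)$. With the deadlines in a balanced search tree, each item and each reservation takes $O(\log n)$ time.

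## 4 Probabilistic Analysis

We show that the linear program has value at most about $\Phi(f)\sqrt n$, and that every coloring needs about this many colors.

A solution of (5) is superadditive on the grid, but only approximately so between grid points. We repair this by shrinking all intervals slightly, the short ones more than the long ones.

**Lemma 5.** *For every $\epsilon>0$ and every sufficiently large fixed $m$, we have $k_m(\mathcal I)\le(\Phi(f)+\epsilon)\sqrt n$ whp.*

*Proof.* Fix $0<\eta\le1/4$ and $m\ge2/\eta^2$. Let $\mu$ be the modulus of continuity of $\sqrt f$ in the maximum norm. We work on the event of Lemma 1 with error $1/m^2$. Let $p$ attain the maximum in (5).

*Step 1: Replace antichains by line segments.* For each cut $U$, take a largest antichain in $C_U$. Delete its members with $x<2\eta$ or $y>1-2\eta$, and group the rest by the grid square in which they lie. There are at most $2m$ groups, each consecutive in the antichain. Let $R_{U,i}$ be their bounding rectangles. Lemma 1, applied to these rectangles and the two deleted strips, gives
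$$\frac{w(C_U)}{\sqrt n}\le\sum_i2\sqrt{|R_{U,i}|\max\nolimits_{R_{U,i}}f}+4\sqrt{2\eta F}+\frac4m . \tag{8}$$
The widths of the rectangles sum to at most $1$, and so do their heights. Hence $\sum_i\sqrt{|R_{U,i}|}\le1$.

The *segment* of a group joins its first item to its last. It is a diagonal of the bounding rectangle and lies in the same open grid square as the group.

*Step 2: Build a function for each cut.* Let $\Gamma_U$ consist of these segments together with the members of $U$, viewed as points. On the whole plane, define
$$D_U(x,y)=\min_{(a,b)\in\Gamma_U}\max(x-a,\;b-y),\qquad W_U=\min\big(1,\max(0,1-mD_U)\big).$$
The function $W_U$ is Lipschitz, nonincreasing in $x$ and nondecreasing in $y$.

We have $D_U=0$ on the segments. Otherwise a point $(x,y)$ of a segment would have some $(a,b)\in\Gamma_U$ with $a>x$ and $b<y$. The point $(a,b)$ cannot lie on a segment, since the segments together form an increasing set. Nor can it belong to $U$. A grid interval inside $[x,y]$ is also inside the items of the same grid square, and those items lie in $C_U$.

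Since $D_U(x+s,y-s)=D_U(x,y)+s$, we get $W_U=1-ms$ on the parallelogram
$$Q_{U,i}=\{(a+s,\;b-s):(a,b)\text{ on the }i\text{th segment},\ 0<s<1/m\}.$$
For fixed $U$ these parallelograms are disjoint, because their ranges of $x+y$ are disjoint.

Suppose $R_{U,i}$ has width $\alpha>0$ and height $\beta>0$. Then $Q_{U,i}$ has area $(\alpha+\beta)/m$, and the gradient of $W_U$ in its interior is $m(-\beta,\alpha)/(\alpha+\beta)$. Therefore
$$\iint_{Q_{U,i}}\sqrt{|\partial_xW_U|\,\partial_yW_U}=\sqrt{|R_{U,i}|}. \tag{9}$$
For a group with one item, both sides are zero.

*Step 3: Average over the cuts.* Put $W=\sum_Up_UW_U$. Let $G(x,y)$ be the total weight of the cuts that have a member contained in $[x,y]$, with $G=0$ for $x\ge y$.

The constraints in (5) say that $G$ is superadditive on the grid. Also, $G$ is monotone, and its value on any interval equals its value on the largest grid interval inside it, or zero if there is none. It follows that
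$$G(x,z)+G(z,y)\le G(x,y)\qquad\text{for all real }x\le z\le y. \tag{10}$$
Moreover,
$$G(x,y)\le W(x,y)\le G\big(x-\tfrac2m,\;y+\tfrac2m\big). \tag{11}$$
The first inequality holds because $W_U=1$ on intervals containing a member of $U$. For the second, $W_U(x,y)>0$ gives a point $(a,b)\in\Gamma_U$ with $x-a<1/m$ and $b-y<1/m$. The interval $[a-1/m,b+1/m]$ contains a member of $U$: for a point of a segment, take the smallest grid interval containing the items of its group.

*Step 4: Restore superadditivity.* Put $s(\ell)=\eta(2-\ell)$, and define
$$\theta(x,y)=\big(x+s(y-x),\;y-s(y-x)\big),\qquad V=W\circ\theta\ \text{ on }\Delta.$$
The map $\theta$ is affine with determinant $1+2\eta$. Decreasing $x$ or increasing $y$ decreases its first coordinate and increases its second. So $V$ is Lipschitz and monotone, with values in $[0,1]$. On $[0,1]$ we have $s-2/m\ge\eta/2$. By (11), $V$ therefore vanishes on intervals of length at most $\eta$.

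Let $0\le x\le z\le y\le1$. If $V(x,z)$ or $V(z,y)$ is zero, superadditivity follows from monotonicity. Otherwise both $z-x$ and $y-z$ exceed $\eta$. Then $s(z-x)$ and $s(y-z)$ exceed $s^*=s(y-x)$ by at least $\eta^2\ge2/m$. By (11),
$$0<V(x,z)\le G(x+s^*,z),\qquad 0<V(z,y)\le G(z,y-s^*).$$
In particular, $x+s^*<z<y-s^*$. Now (10) and (11) give
$$V(x,z)+V(z,y)\le G(x+s^*,y-s^*)\le V(x,y).$$
Thus $V$ is a price function.

*Step 5: Estimate $\Psi(V)$.* A point $(x',y')\in Q_{U,i}$ satisfies $x'\ge2\eta$, $y'\le1-2\eta$ and $y'-x'\ge-2/m$. Its preimage under $\theta$ has length
$$\frac{y'-x'+4\eta}{1+2\eta}\in[0,1].$$
So $\theta$ moves each coordinate of the preimage by at most $2\eta$. Hence the preimage lies in $\Delta$, at distance at most $2\eta+2/m\le3\eta$ from every point of $R_{U,i}$.

Almost everywhere, with the derivatives of $W$ evaluated at $\theta(x,y)$,
$$|V_x|=(1+\eta)|W_x|+\eta W_y\ge|W_x|,\qquad V_y=\eta|W_x|+(1+\eta)W_y\ge W_y .$$
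By the Cauchy–Schwarz inequality,
$$\sqrt{|W_x|W_y}\ge\sum_Up_U\sqrt{|\partial_xW_U|\,\partial_yW_U}.$$
Change variables by $\theta$, restrict the term for $U$ to its parallelograms, and apply (9). We obtain
$$(1+2\eta)\Psi(V)\ge\sum_Up_U\sum_i2\sqrt{|R_{U,i}|}\,\Big(\max\nolimits_{R_{U,i}}\sqrt f-\mu(3\eta)\Big).$$
Together with (5), (8) and $\Psi(V)\le\Phi(f)$, this yields
$$\frac{k_m(\mathcal I)}{\sqrt n}\le(1+2\eta)\Phi(f)+2\mu(3\eta)+4\sqrt{2\eta F}+\frac4m .$$
The right side is below $\Phi(f)+\epsilon$ for small $\eta$. ∎

The lower bound rests on a deterministic count.

**Lemma 6.** *Let $V$ be a price function, $\delta>0$ and $A\subseteq\mathcal I$. Suppose that $V(I)\ge2\delta$ for all $I\in A$, and that $V(J)\ge V(I)+\delta$ for all $I\subsetneq J$ in $A$. Then $\chi\ge\delta|A|$.*

*Proof.* Let $S\subseteq A$ contain no overlapping pair. Inclusion makes $S$ a forest in which siblings are disjoint, as are the roots. We claim that the subtree rooted at $I$ has at most $V(I)/\delta-1$ vertices.

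For a leaf, this follows from $V(I)\ge2\delta$. If $I$ has a single child $I_1$, induction bounds the number by $V(I_1)/\delta\le V(I)/\delta-1$. If $I$ has children $I_1,\dots,I_j$ with $j\ge2$, induction and superadditivity bound it by
$$1+\sum_{i=1}^j\Big(\frac{V(I_i)}\delta-1\Big)\le\frac{V(I)}\delta-1 .$$
Summing over the roots gives $|S|\le V(0,1)/\delta\le1/\delta$. So each color is used on at most $1/\delta$ members of $A$. ∎

**Lemma 7.** *For every price function $V$ and every $\epsilon>0$, we have $\chi\ge(\Psi(V)-\epsilon)\sqrt n$ whp.*

*Proof.* We first smooth $V$. Extend it to the plane by giving $(x,y)$ the price of $[x,y]\cap[0,1]$, where the empty set has price zero. The extension is Lipschitz. For $s,t\ge0$, the translate $V(x+s,y-t)$ is superadditive, because trimming two adjacent intervals leaves subsets of their trimmed union with disjoint interiors.

Let $V^\rho$ be the average of these translates against a smooth mollifier supported in $[0,\rho]^2$. Then $(1-\rho)V^\rho+\rho(y-x)$ restricts to a price function. As $\rho\to0$, its gradient converges boundedly and almost everywhere to that of $V$, so its $\Psi$-value converges to $\Psi(V)$. We may therefore assume that $V$ is $C^1$ on the plane, that $V(x,x)=0$, and that $-V_x$ and $V_y$ are bounded below by a positive constant.

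For $s>0$, the level set $\{V=s\}$ is now the graph of an increasing $C^1$ function $\gamma_s$ with $\gamma_s(x)>x$ and $\gamma_s'=|V_x|/V_y$. Put
$$\Lambda(s)=2\int_{\{x\ge0,\ \gamma_s(x)\le1\}}\sqrt{f(x,\gamma_s(x))\,\gamma_s'(x)}\;dx .$$
By the Cauchy–Schwarz inequality, $\Lambda\le2\sqrt F$. Also $\Lambda(s)=0$ for $s>1$. Substituting $s=V(x,y)$ for $y$ gives
$$\Psi(V)=\int_0^1\Lambda(s)\,ds .$$

Fix $0<\delta<1/2$. By averaging, there is an $s_0\in[2\delta,3\delta)$ such that the levels $s_j=s_0+j\delta$, $j\ge0$, satisfy
$$\delta\sum_j\Lambda(s_j)\ge\Psi(V)-4\delta\sqrt F .$$
Only the levels $s_j\le1$ matter, and there are at most $1/\delta$ of them.

For each such level, divide the part of its curve in $\Delta$ into short arcs, and take their bounding rectangles. For a fine enough subdivision,

- the rectangles lie in $\Delta$,
- $|V-s_j|\le\delta^2$ on each of them, and
- the Riemann sum $\sum_R2\sqrt{|R|\min_Rf}$ is at least $\Lambda(s_j)-\delta$.

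Each rectangle lies above and to the right of the previous one. Largest antichains in the rectangles therefore join into one antichain $A_j$. By Lemma 1, whp $|A_j|\ge(\Lambda(s_j)-2\delta)\sqrt n$ for all $j$.

The sets $A_j$ are disjoint. Two nested members of their union belong to different levels, so their prices differ by at least $\delta'=\delta-2\delta^2$. All prices in the union are at least $2\delta-\delta^2\ge2\delta'$. Lemma 6, applied with $\delta'$, gives
$$\chi\ge(1-2\delta)\big(\Psi(V)-4\delta\sqrt F-2\delta\big)\sqrt n\quad\text{whp}.$$
It remains to take $\delta$ small. ∎

We can now combine the lemmas.

*Proof (Theorem 1).* Correctness and running time were shown in Section 3. Fix $\epsilon>0$, and let $m_0$ be a power of two for which Lemma 5 applies. For large $n$, the grid size $m$ of Algorithm C is a multiple of $m_0$. By (6) and Lemma 5, applied to the forecast,
$$\hat k=k_m(\widehat{\mathcal I})\le k_{m_0}(\widehat{\mathcal I})\le(\Phi(f)+\epsilon)\sqrt n\quad\text{whp}.$$
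Since $m^3+n^{2/5}=o(\sqrt n)$, we get $k\le(\Phi(f)+2\epsilon)\sqrt n$ whp.

Apply Lemma 2 to the corridors. With (7), it shows that (4) holds whp. By Lemmas 3 and 4, the $k$ piles then give a proper coloring, and $\chi'_h\le\omega'/h+k$ for all $h$. Lemma 7 supplies the matching lower bound, so whp
$$(\Phi(f)-\epsilon)\sqrt n\le\chi\le k\le(\Phi(f)+2\epsilon)\sqrt n .$$
As $\epsilon$ is arbitrary and $\Phi(f)>0$, we conclude that $\chi/\sqrt n\xrightarrow{p}\Phi(f)$ and $k/\chi\xrightarrow{p}1$. This gives (1). ∎

*Proof (Corollary 1).* The bound $2+\epsilon$ follows from (1) and $\chi_h\ge\max(\omega'/h,\chi)$. We have $\omega'=\Omega(n)$ whp [17, Lemma 5], so for $h=o(\sqrt n)$ the second term in (1) is negligible. For $h\ge3\sqrt{Fn}$, note that the items in a pile at any one time form a chain. By Lemma 1, whp every pile fits in one stack, and then $\chi'_h\le k\le(1+\epsilon)\chi_h$. ∎

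Offline, the instance can serve as its own forecast, since (7) then implies (4) directly. In the continuous model, the overlap graph can thus be colored from its intervals in polynomial time with at most $(1+\epsilon)\chi$ colors whp, with no information about $f$.

## 5 Examples

### 5.1 The Value of the Limit

*Proof (Theorem 2).* (a) For $f=2$, both bounds on $\Phi$ in (2) equal $\sqrt2$.

(b) We have $T/c_T=\int_0^T(1-\ell/T)\,g(\ell)\,d\ell\to1$.

For the upper bound, let $V$ be a price function and $u>0$. Put $\Delta_u=\{(x,y)\in\Delta:y-x\le u\}$. Then
$$\iint_{\Delta_u}V_y=\int_0^1V\big(x,\min(x+u,1)\big)\,dx\le u .$$
To see the inequality, group the values of $x$ by their residue modulo $u$. The intervals belonging to one residue are consecutive, so their prices sum to at most $1$. In the same way, $\iint_{\Delta_u}|V_x|\le u$. Hence
$$\iint_{\Delta_u}2\sqrt{|V_x|V_y}\le2u .$$

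The function $H(u)=\sqrt{c_T\,g(\max(Tu,\ell_0))}$ is nonincreasing, and $\sqrt{f_T(x,y)}\le H(y-x)$. Integrating the last bound over the superlevel sets of $H$ gives
$$\Phi(f_T)\le2\int_0^\infty H(u)\,du=K(g)\,\frac{\sqrt{c_T}}{T}. \tag{12}$$

For the lower bound, fix $0<\delta<1$. Let $\varphi(\ell)=0$ for $\ell\le(1-\delta)\ell_0$, let $\varphi(\ell)=\ell$ for $\ell\ge\ell_0$, and interpolate linearly. Since $\varphi(\ell)/\ell$ is nondecreasing, $\varphi$ is superadditive. So $V=\varphi(T(y-x))/T$ is a price function, with
$$\Psi(V)=\frac{2\sqrt{c_T}}{T}\int_0^T\Big(1-\frac\ell T\Big)\sqrt{g(\ell)}\,\varphi'(\ell)\,d\ell .$$
As $T\to\infty$ and then $\delta\to0$, the integral tends to $K(g)/2$.

(c) The items containing a fixed time $t$ lie in $[0,t]\times[t,1]$. There the density $c_Te^{Tx}e^{-Ty}$ is a product, so these items define a uniform random permutation. The rectangle has probability
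$$\pi(t)=\frac{c_T}{T^2}\big(1-e^{-Tt}\big)\big(1-e^{-T(1-t)}\big),$$
which is largest at $t=1/2$. The size of the largest clique among these items, divided by $\sqrt n$, tends to $2\sqrt{\pi(t)}$ in probability.

Every clique is an antichain with a common point. Round that point down to a multiple $t$ of $1/M$. Each member of the clique then contains $t$ or arrives in $[t,t+1/M]$. By Lemma 1, whp at most $3\sqrt{Fn/M}$ members are of the second kind. Since $M$ is arbitrary,
$$\frac{\omega}{\sqrt n}\xrightarrow{p}2\sqrt{\pi(1/2)}=\frac{2\sqrt{c_T}}{T}\big(1-e^{-T/2}\big).$$
Comparing this with Theorem 1 and part (b) proves the claim. ∎

### 5.2 The Competitive Ratio of Algorithm B

For $h=\infty$, Algorithm B applies Patience Sorting to the departure times in order of arrival. Each resulting chain holds a stack until its first item leaves. The cost is therefore the largest number of first items with a common point.

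We use the basic property of Patience Sorting [2]. The number of chains started by time $t$ is $w([0,t]\times[0,1])$, and the item that starts chain number $j$ is the last member of an antichain of size $j$. In particular, there are $c=w(\Delta)$ chains in total.

**Lemma 8.** *Let $f$ be continuous and positive on $\Delta$, and let $h=\infty$. For every $\epsilon>0$, whp Algorithm B uses between $c-\epsilon\sqrt n$ and $c$ stacks.*

*Proof.* The upper bound is immediate. Let $f_0=\min_\Delta f$, fix $0<\delta<1/2$, and choose an integer $N>4F/(f_0\delta)$. Put $u_i=\delta N^{-i}$ for $0\le i\le N$. We work on the event of Lemma 1 with an error $\epsilon'>0$ satisfying
$$3\epsilon'<\big(2\sqrt{f_0\delta}-4\sqrt{F/N}\big)\sqrt{u_N}. \tag{13}$$

Suppose an item $[t,y]$ with $t\ge\delta$ and $y\le1-\delta$ starts a chain. Then some largest antichain $A$ among the items that have arrived by time $t$ lies in $[0,t]\times[0,1-\delta]$.

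For $0\le i<N$, consider the members of $A$ arriving in $[t-u_i,t-u_{i+1})$. These $N$ groups have disjoint ranges of departure times, so for some $i$ the range has length at most $1/N$. All members of $A$ arriving in $[t-u_i,t]$ then lie in two rectangles, each of area at most $u_i/N$. Their number is at most
$$\big(4\sqrt{Fu_i/N}+2\epsilon'\big)\sqrt n .$$

The rectangle $[t-u_i,t]\times[1-\delta,1]$ lies in $\Delta$. It contains an antichain of size at least $(2\sqrt{f_0u_i\delta}-\epsilon')\sqrt n$, which is larger by (13). Replacing the final part of $A$ by this antichain contradicts the choice of $A$.

So the first item of every chain started during $[\delta,1-\delta]$ contains the time $1-\delta$. The number of other chains is at most
$$w([0,\delta]\times[0,1])+w([1-\delta,1]\times[0,1])\le5\sqrt{F\delta n}\quad\text{whp}.$$
Take $\delta$ small. ∎

*Proof (Theorem 3).* In both models, $f$ is positive and equals its maximum $F$ on the whole diagonal. Apply the upper bound of Lemma 1 to the unit square. Apply the lower bound to the squares $[\frac{i-1}M,\frac iM]\times[\frac iM,\frac{i+1}M]$ for $1\le i<M$, whose antichains join into one. Taking $M$ large gives $c/\sqrt n\xrightarrow{p}2\sqrt F$.

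By Lemma 8 and Theorem 1, the competitive ratio converges in probability to $2\sqrt F/\Phi(f)$. In the uniform model, this equals $2$. In the exponential model, $F=c_T$, and (12) gives $\Phi(f_T)\le4\sqrt{c_T}/T$. The limit is then at least $T/2$. ∎

## Conclusion

For a continuous density, the LIFO rule alone costs $(\Phi(f)+o(1))\sqrt n$ stacks in probability. Patience Sorting attains this online once it is combined with reservations planned from one earlier instance.

For $h\sim\alpha\sqrt n$ with $0<\alpha<3\sqrt F$, Corollary 1 only gives the ratio $2+\epsilon$, and we have not determined the limit of $\chi_h/\sqrt n$ throughout that range. We have not studied how small the forecast can be. Our results are asymptotic and our grid grows very slowly with $n$, so we make no claim about instances of practical size.
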